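# A Corridor of Vats: When Lock-step Byzantine Agents Attain Common Hope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlögl, Schmid, and Kuznets showed that a lock-step synchronous agent cannot rule out being a brain in a vat, yet can detect faults of others in the sense of the hope modality. We determine when such information becomes *common* hope. We consider $n\ge3$ fully connected agents with deterministic protocols, no signatures, and any bound $f<n$ on the number of byzantine faults. Call common hope trivial if it is confined to facts true in all failure-free executions of the same duration. We prove that nontrivial common hope is possible with exactly $c\ge n-f$ correct agents iff $c\le2$ or $2c<3(n-f)$. For $n\le3f$, it thus requires that enough agents actually fail. For the full-information protocol, we characterize the individual runs that attain it: the graph of scenarios that remain linked to the run forever must be finite, chordal, and without empty triangles. In these runs, common hope eventually tracks this finite list of scenarios with a constant delay, which for fixed $n$ is linear in the diameter of the graph.

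## 1 Introduction

Simultaneous action in a distributed system requires some form of common knowledge [5, 11, 16]. For byzantine agents, even individual knowledge is too much to ask. In the framework of Kuznets et al. [12], a faulty agent may have false memories. Schlögl, Schmid, and Kuznets [19] proved that lock-step rounds do not help an agent to exclude that its whole history is imaginary. They obtained positive results for the weaker **hope** modality
$$H_i\varphi:=\mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi).$$
An agent always hopes the true number of elapsed synced rounds, and a suitable protocol can give it the hope that another agent is faulty.

The first of these facts can be nested to any depth, so the clock value is common hope. What about the second? Suppose that an agent is silent from the start, in plain view of everybody. *Does its failure ever become common hope?* More generally, in which runs does anything specific to the run become common hope?

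If $n>3f$, interactive consistency [17] provides such common hope in every run. The lock-step model of [19], however, has no fault bound. For $n\le3f$, the classical impossibility results [3, 6, 17] say that every protocol fails in some run. They do not say in which runs coordination remains possible.

**Related work.** Dwork and Moses [5] and Moses and Tuttle [16] analyzed common knowledge run by run for crash and omission faults. Common hope corresponds to their common knowledge among the nonfaulty agents. Michel [15] studied knowledge under byzantine faults, and van der Meyden [14] recently treated optimal simultaneous agreement under limited information exchange. Mendes and Herlihy [13] bounded the number of rounds for which byzantine agents can keep a protocol complex connected. Work on hope since [19] includes its axiomatization together with knowledge [4], a sufficient condition for gaining belief [18], and *eventual* common hope [8], the last two for asynchronous agents. We are not aware of an earlier characterization of the runs that attain common hope when $n\le3f$.

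Our negative results adapt the covering argument of Fischer, Lynch, and Merritt [6], whose use of coverings goes back to Angluin [1]. Representing a situation by a set of views is standard in simplicial epistemic logic [10]. Our exclusion of empty triangles generalizes the condition that no three possible fault sets cover all agents [7]. The proof of Lemma 12 borrows ideas from graph foldings [20] and from the phase-king protocol [2].

**Main contributions.** The following results hold for every $f<n$, for deterministic protocols without signatures.

1. For the full-information protocol, we characterize the runs that attain nontrivial common hope (Theorem 14). The only obstruction is an infinite "corridor" of scenarios, so the covering argument, suitably generalized, is complete run by run.
2. For this protocol, common hope is all or nothing. If a single nontrivial fact becomes common hope in a run, then eventually everything about the correct agents' views that can ever become common hope does so with a constant delay. We bound this delay from both sides (Theorem 15). For $n\le3f$, it has no bound in terms of $n$ alone (Example 20).
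3. Some protocol attains nontrivial common hope with exactly $c$ correct agents iff $c\le2$ or $2c<3(n-f)$ (Theorem 17). Without a fault bound, no failure is common hope as long as three agents are correct.

**Paper organization.** Sect. 2 fixes the model. Sect. 3 introduces corridors and proves the negative results for arbitrary protocols. Sect. 4 contains the characterization, which Sect. 5 applies to fault detection. Sect. 6 concludes. Two auxiliary proofs are given in Appendix A.

## 2 The Basic Model

Let $\mathcal A=\{1,\dots,n\}$ with $n\ge3$, and let $0\le f<n$. A **quorum** is a set of at least $n-f$ agents.

**Lock-step agents.** We use the lock-step synchronous extension of [19]. Correct agents act exactly in the *synced rounds*, which they record in their histories. In a synced round, each correct agent broadcasts the finite set of messages prescribed by a deterministic protocol $P$. All messages are delivered in the round in which they are sent, and the recipient learns the sender. Faulty agents may send arbitrary messages to arbitrary agents, also between synced rounds, and may have false memories.

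The environment is otherwise unrestricted, except that each round has finitely many events and at most $f$ agents fail. Initial states are chosen independently. Every agent has an external event that the environment may supply or withhold in any round. The choice $f=n-1$ covers the absence of a fault bound, since hope never refers to points at which no agent is correct.

**Views and worlds.** A point of a run is at **stage** $t$ if $t$ synced rounds have elapsed. The local history of a correct agent at such a point amounts to a **view** of length $t$,
$$v=(x_0,m_1,x_1,\dots,m_t,x_t),$$
tagged with the name of its **owner**. Here $m_s(j)$ is the set of messages received from $j$ in the $s$th synced round. The **observation** $x_s$ records everything else perceived in that round and before the next synced round, and $x_0$ includes the initial state.

An observation **exposes** $j$ if it contains a message from $j$, necessarily sent outside a synced round. It is **plain** if it exposes nobody. Every agent has at least two plain observations at each stage. We also allow views of length $\infty$. We write $v|_s$ for the prefix of $v$ ending in $x_s$, and $P(v)$ for the messages prescribed after a finite view $v$.

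**Definition 1.** Let $u,v$ be views of length $t\le\infty$, with $u$ owned by $j$. Then $v$ **trusts** $u$ if no observation of $v$ exposes $j$ and every entry $m_s$ of $v$ satisfies $m_s(j)=P(u|_{s-1})$.

A **$t$-world** $w$ is a set of views of length $t$, one for each member of a quorum $Q(w)$, in which every view trusts every view, including itself. It is **failure-free** if $Q(w)=\mathcal A$. The graph $G_t$ has the $t$-worlds as vertices, and two distinct worlds are adjacent if they intersect. Worlds in the same component of $G_t$ are **connected**.

Truncating all views of a world $w$ gives a world $w|_s$. Conversely, a world of finite length extends to an $\infty$-world with the same quorum: let its members continue with arbitrary plain observations and receive nothing from the other agents. In particular, there are at least $2^t$ failure-free $t$-worlds.

**Epistemics.** As usual, $K_i\varphi$ holds at a point if $\varphi$ holds at all points where $i$ has the same local history. Mutual and **common hope** are
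$$E^H\varphi:=\bigwedge_{i\in\mathcal A}H_i\varphi,\qquad C^H\varphi:=\bigwedge_{k\ge1}(E^H)^k\varphi .$$
A **fact** is an arbitrary set of global states, that is, a possible value of an atomic proposition. The next lemma, proved in Appendix A, is our only link to the details of the framework.

**Lemma 2.**

(a) At a point of stage $t$, the views of the correct agents form a $t$-world. Every $t$-world arises from a point, and every $\infty$-world from a run.

(b) $C^H\varphi$ holds at a point with world $w$ iff $\varphi$ holds at all points whose world is connected to $w$.

**Definition 3.** Common hope is **trivial** at a point of stage $t$ if every fact that is common hope there holds at all failure-free points of stage $t$.

By Lemma 2, this means that the world of the point is connected to every failure-free $t$-world. Trivial common hope includes the clock value, but neither a failure nor the occurrence of an external event.

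From now on, runs have infinitely many synced rounds. The views of the agents that never fail in a run $r$ form an $\infty$-world $\rho_r$. By *stage $t$ of $r$* we mean its last point of stage $t$, at which the agents choose their next actions. The world of this point contains $\rho_r|_t$ and is therefore connected to it.

## 3 Corridors

In this section, the protocol is arbitrary. We arrange groups of agents in a row of rooms. Each room can be taken for the real world, with the faulty agents simulating all the other rooms.

**Definition 4.** A **plan** is a finite or infinite sequence of quorums $Q_0,Q_1,\dots$ whose **doors** $D_a:=Q_{a-1}\cap Q_a$ satisfy $D_a\neq\varnothing$ and $D_a\cap D_{a+1}=\varnothing$. A **corridor** is a sequence of $\infty$-worlds $w_0,w_1,\dots$ whose quorums form a plan, such that each agent in $D_a$ has the same view in $w_{a-1}$ and $w_a$.

Given a plan, put one **copy** of each agent of $Q_a$ into **room** $a$. For each agent of $D_a$, identify its copies in rooms $a-1$ and $a$. Every copy then lies in one room or in two consecutive rooms. Copies that share a room are **neighbors**, and each copy is its own neighbor. Among the neighbors of a copy there is at most one copy of each agent $j$, because copies of $j$ in consecutive rooms have been identified.

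**Definition 5.** A **script** for a plan assigns to each copy $p$ of an agent $i$ an infinite view owned by $i$, whose observations expose no agent that has a copy neighboring $p$.

The script is **executed** as follows, for $s=1,2,\dots$ in turn. Whenever $p$ has a neighbor $q$ that is a copy of $j$, overwrite $m_s(j)$ in the view of $p$ by $P(u|_{s-1})$, where $u$ is the current view of $q$.

**Lemma 6.**

(a) The rooms of an executed script form a corridor.

(b) Every corridor is a script for its plan, and execution leaves it unchanged.

(c) Up to stage $t$, the executed views in room $a$ depend only on the rooms $b$ with $|a-b|\le t$, namely on their quorums and on their scripted views up to stage $t-|a-b|$.

*Proof.* After execution, neighbors trust each other, and each agent in a door has a single copy for both rooms. This gives (a). In a corridor, all entries to be overwritten already have the required values, which gives (b).

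For (c), use induction on $t$. Execution does not change stage $0$. For $t\ge1$, a view in room $a$ is determined up to stage $t$ by its scripted version up to stage $t$ and by the executed rooms $a-1,a,a+1$ up to stage $t-1$. Apply the induction hypothesis to those of these rooms that exist. ∎

**Lemma 7 (Corridor Lemma).** If $w_0,\dots,w_{t+2}$ is a corridor, then $w_0|_t$ is connected to every failure-free $t$-world.

*Proof.* Extend the plan by setting $Q_{a+1}:=\mathcal A\setminus D_a$ for $a=t+2,t+3,\dots$. This set is a quorum, since $Q_{a-2}\cap D_a=D_{a-1}\cap D_a=\varnothing$ implies that it contains $Q_{a-2}$. The new door $D_{a+1}=Q_a\setminus D_a$ is disjoint from $D_a$ and contains $D_{a-1}\ne\varnothing$. We thus obtain an infinite plan.

Extend the given failure-free $t$-world to a failure-free $\infty$-world $z$. All observations in $z$ are plain. Let the copies in rooms $0,\dots,t$ keep their views from the corridor, and give every other copy the view of its agent in $z$. The former copies have gained no neighbors, so this is a script. Let $w'_0,w'_1,\dots$ be its execution.

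By Lemma 6(b,c), $w'_0|_t=w_0|_t$. All copies in rooms $t+2,\dots,3t+2$ are scripted according to $z$. The script that follows $z$ everywhere is a corridor, so Lemma 6(b,c) also gives $w'_{2t+2}|_t\subseteq z|_t$. Hence consecutive members of $w'_0|_t,\dots,w'_{2t+2}|_t,z|_t$ intersect. ∎

**Theorem 8.** Let $c\ge3$ and $2c\ge3(n-f)$. For every protocol, common hope is trivial at every point with exactly $c$ correct agents.

*Proof.* Extend the world of the point to an $\infty$-world. Split its $c$ views into three nonempty parts $B_1,B_2,B_3$ of size at most $\lceil c/3\rceil$. Any two parts together contain at least $\lfloor2c/3\rfloor\ge n-f$ views and hence form a world. The periodic sequence
$$B_1\cup B_2,\quad B_2\cup B_3,\quad B_3\cup B_1,\quad B_1\cup B_2,\quad\dots$$
is a corridor. After truncation, its first room is contained in the world of the point. Apply Lemma 7. ∎

Theorem 8 assumes nothing about the behavior of the faulty agents. It applies even if every correct agent has long since detected all of them.

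## 4 Full-Information Agents

Throughout this section, $P$ is the **full-information protocol** $P(v)=\{v\}$, where messages are assumed to be able to encode finite views.

**Lemma 9.** Let $1\le t\le\infty$. If two $t$-worlds intersect, then every agent in both quorums has the same view in both worlds up to stage $t-1$, where $\infty-1=\infty$.

*Proof.* Let $v$ be a shared view, and let $u,u'$ be the views of agent $j$ in the two worlds. Since $v$ trusts both, each entry $m_s$ of $v$ satisfies $\{u|_{s-1}\}=m_s(j)=\{u'|_{s-1}\}$. ∎

Consequently, a sequence of $\infty$-worlds is a corridor iff consecutive members intersect and no three consecutive members share a view. In particular, every shortest path in $G_\infty$ is a corridor. Moreover, an $\infty$-world is determined by its quorum and any one of its views, so all degrees in $G_\infty$ are finite.

**Definition 10.** The **horizon** of a run $r$ is the component $\Gamma$ of $\rho_r$ in $G_\infty$. An **empty triangle** consists of three pairwise intersecting worlds without a common view. A **hole** is an empty triangle or an induced cycle of length at least four.

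Paths in $G_\infty$ can be truncated, so $\rho|_t$ is connected to $\rho_r|_t$ for all $\rho\in\Gamma$ and all $t$. Thus common hope never excludes a scenario in the horizon. The component of $\rho_r|_t$ may contain much more, however. Each step along a path in $G_t$ can lose one stage of information, and paths can be far longer than $t$. We show that in a finite horizon without holes these losses do not accumulate.

**Setup.** For Lemmas 11–13, let $\Gamma$ be finite and without holes. It is then chordal. By Gavril's theorem [9], every finite connected chordal graph has a **clique tree**: a tree $T$ on its maximal cliques such that, for each vertex $\sigma$, the cliques containing $\sigma$ form a subtree $T_\sigma$. Fix such a tree for $\Gamma$. Let $h$ be the largest number of nodes on a path of $T$, and put
$$d:=3(f+1)h+1 .$$

**Lemma 11.** For all sufficiently large $s$, the following hold for the views occurring in $\Gamma$.

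(S1) Distinct views have distinct truncations at $s$.

(S2) If $v|_{s+1}$ lies in an $(s+1)$-world with quorum $Q$, then $v$ lies in an $\infty$-world with quorum $Q$.

*Proof.* There are finitely many views, which gives (S1). For (S2), it suffices to treat one pair $(v,Q)$. Suppose that, for every finite $t$, some $t$-world $w_t$ with quorum $Q$ contains $v|_t$. By Lemma 9, $w_{t'}|_t$ is the same for all $t'>t$. These truncations define an $\infty$-world with quorum $Q$ that contains $v$. Otherwise there is no such world for some $t$, and hence none for any larger $t$. Then (S2) is vacuous for large $s$. ∎

Fix such an $s$. A world $w$ of length at least $s$ has the **label** $\rho\in\Gamma$ if $w|_s=\rho|_s$. By (S1), a world has at most one label. A world and its label have the same quorum.

**Lemma 12 (Folding Lemma).** Let $t\ge s+d$, and let $w_0,\dots,w_L$ be labeled $t$-worlds such that consecutive ones intersect. If $w_0$ and $w_L$ have the same label $\rho$, then $w_0|_{t-d}=w_L|_{t-d}$.

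*Proof.* We may assume $L\ge1$. Say that two worlds *meet at* $\tau$ if their truncations at $\tau$ intersect. They then also meet at all earlier stages. If labeled worlds meet at $\tau\ge s$, their labels intersect by (S1). For $\tau>s$ we have two rules.

(R1) If consecutive members of a sequence meet at $\tau$ and some agent belongs to all their quorums, then the first and last members meet at $\tau-1$.

(R2) If labeled worlds $w$ and $w''$ both meet a labeled world $w'$ at $\tau$, and the labels of $w$ and $w''$ intersect, then $w$ meets $w''$ at $\tau-1$.

Rule (R1) holds because, by Lemma 9, the common agent has the same view up to stage $\tau-1$ throughout the sequence. In (R2), the three labels intersect pairwise. As there is no empty triangle, they share a view. Its owner belongs to all three quorums, so (R1) applies.

Root $T$ at a clique containing $\rho$. The *top* of $\sigma\in\Gamma$ is the node of $T_\sigma$ nearest to the root, and the *depth* of $\sigma$ is the distance from that node to the root. Thus $\rho$ has depth $0$, and all depths are below $h$.

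(R3) If $\sigma$ and $\sigma'$ intersect and $\sigma'$ is no deeper than $\sigma$, then $\sigma'$ belongs to the top of $\sigma$. If their depths are equal, so are their tops.

Indeed, both tops lie on the path from a clique containing $\sigma$ and $\sigma'$ to the root. The subtree $T_{\sigma'}$ contains this path as far as the top of $\sigma'$.

We now delete the inner members of the sequence in $(f+1)h$ phases. We maintain that consecutive remaining members meet at $\tau$, where $\tau$ starts at $t$ and decreases by $3$ per phase. For $\delta=h-1,\dots,0$, and within each $\delta$ for $j=1,\dots,f+1$, phase $(\delta,j)$ deletes all inner members whose label has depth $\delta$ and whose quorum contains $j$. Every quorum contains one of the agents $1,\dots,f+1$. Hence all labels present in phase $(\delta,j)$ have depth at most $\delta$.

Consider a maximal block of consecutive members deleted in this phase. Let $w$ and $w'$ be its first and last members, and let $y$ and $y'$ be the members just before and after it. By (R3), all labels in the block have the same top, and this clique also contains the labels of $y$ and $y'$. So the labels of $y,w,w',y'$ intersect pairwise. It follows that

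- $w$ meets $w'$ at $\tau-1$, by (R1) with agent $j$;
- $y$ meets $w'$ at $\tau-2$, by (R2) for $y,w,w'$;
- $y$ meets $y'$ at $\tau-3$, by (R2) for $y,w',y'$.

Neither $y$ nor $y'$ is deleted in this phase, so all blocks can be deleted at once and the invariant is preserved.

In the end only $w_0$ and $w_L$ remain, and they meet at $t-d+1$. They have the same quorum, so Lemma 9 gives the claim. ∎

The loss $d$ does not depend on the length $L$. This lets us show that no path ever leaves the labeled worlds.

**Lemma 13.** Let $t\ge s+d+1$. Every world $w$ connected to $\rho_r|_t$ has a label $\rho$, and $w|_{t-d}=\rho|_{t-d}$.

*Proof.* Let $\rho_r|_t=w_0,w_1,\dots$ be a path in $G_t$. The world $w_0$ has the label $\rho_r$. Assume that $w_0,\dots,w_L$ are labeled, and let $\rho$ be the label of $w_L$. We prove the equality for $w_L$ and show that $w_{L+1}$ is labeled.

Take a path in $\Gamma$ from $\rho$ to $\rho_r$, truncate it at $t$, and append $w_1,\dots,w_L$. All members of this sequence are labeled, and both ends have the label $\rho$. Lemma 12 gives $w_L|_{t-d}=\rho|_{t-d}$.

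Since $t-d\ge s+1$ and $w_{L+1}$ intersects $w_L$, the world $w_{L+1}|_{s+1}$ contains $v|_{s+1}$ for some $v\in\rho$. By (S2), $v$ lies in an $\infty$-world $\rho'$ with quorum $Q(w_{L+1})$. It intersects $\rho$, so $\rho'\in\Gamma$. The truncations of $\rho'$ and $w_{L+1}$ at $s+1$ intersect and have the same quorum. By Lemma 9, $w_{L+1}|_s=\rho'|_s$. ∎

**Theorem 14.** For a run $r$ of the full-information protocol with horizon $\Gamma$, the following are equivalent.

(a) Common hope is nontrivial at some stage of $r$.

(b) $\Gamma$ contains no infinite corridor (repetitions of worlds being allowed).

(c) $\Gamma$ is finite and has no holes.

(d) $\Gamma$ is finite, and there is a $d\in\mathbb N$ such that, for all sufficiently large $t$,
$$\{\,w|_{t-d}: w\text{ is connected to }\rho_r|_t\,\}=\{\,\rho|_{t-d}:\rho\in\Gamma\,\}.\tag{1}$$

*Proof.* (a)⇒(b). Let $w_0,w_1,\dots$ be an infinite corridor in $\Gamma$. For every $t$, the world $\rho_r|_t$ is connected to $w_0|_t$, and hence to all failure-free $t$-worlds by Lemma 7. So (a) fails.

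(b)⇒(c). Suppose that $\Gamma$ is infinite. Since its degrees are finite, König's lemma gives an infinite path all of whose initial segments are shortest paths. This is an infinite corridor. If $\Gamma$ has a hole, walking around the hole forever gives an infinite corridor.

(c)⇒(d). Lemma 13 gives the inclusion from left to right. The other inclusion always holds.

(d)⇒(a). Choose $t$ such that (1) holds and $2^{t-d}>|\Gamma|$. Some failure-free $(t-d)$-world is then missing from the right-hand side of (1). Its failure-free extensions to stage $t$ are not connected to $\rho_r|_t$. ∎

By Lemma 2, equation (1) says that the following is common hope at stage $t$: *up to stage $t-d$, the correct agents and their views are those of one of the finitely many scenarios in $\Gamma$.* No stronger statement about these truncated worlds ever becomes common hope. We call the least $d$ satisfying (d) the **delay** of $r$.

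**Theorem 15.** If $r$ satisfies the conditions of Theorem 14 and its horizon has diameter $\Delta$, then its delay $d$ satisfies
$$\Delta-1\le d\le3n(f+1)(\Delta+1)+1 .$$

*Proof.* The upper bound follows from Lemma 13 and the inequality $h\le n(\Delta+1)$ (Appendix, Lemma A.1).

Suppose that $d\le\Delta-2$. Take $s$ as in Lemma 11 and $t>s+d$ such that (1) holds. A shortest path $w_0,\dots,w_\Delta$ in $\Gamma$ is a corridor, and hence a script. For one copy in room $0$, replace the observation at stage $t-d$ by a different, plain one. Let $w'_0,\dots,w'_\Delta$ be the execution of the new script.

The altered copy lies in no room beyond room $1$, and $t-d>t-(\Delta-1)$. Lemma 6(c) therefore gives $w'_\Delta|_t=w_\Delta|_t$, so $w'_0|_t$ is connected to $\rho_r|_t$. By (1), $w'_0|_{t-d}=\sigma|_{t-d}$ for some $\sigma\in\Gamma$. But $w'_0|_s=w_0|_s$, so $\sigma=w_0$ by (S1). This contradicts the change at stage $t-d$. ∎

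If $n>3f$, any three quorums have a common member. No corridor then has three rooms, so every horizon is a complete graph and every run satisfies Theorem 14. This recovers the classical situation, though with a worse constant than the $f+1$ rounds of [17].

## 5 Common Fault Detection

We can now answer the question from the introduction.

**Corollary 16.** In a run of the full-information protocol, $C^H\mathit{faulty}_j$ holds at some stage iff the horizon is finite, has no holes, and contains no world whose quorum includes $j$. In that case it holds at all sufficiently large stages.

*Proof.* If $C^H\mathit{faulty}_j$ holds at stage $t$, common hope is nontrivial and Theorem 14(c) follows. For every $\rho\in\Gamma$, the world $\rho|_t$ is connected to $\rho_r|_t$, so $j\notin Q(\rho)$ by Lemma 2. Conversely, truncation preserves quorums. For large $t$, equation (1) thus shows that $j$ is faulty in all worlds connected to $\rho_r|_t$. ∎

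**Theorem 17.** Let $n-f\le c\le n$. Some protocol attains nontrivial common hope at some point with exactly $c$ correct agents iff
$$c\le2\qquad\text{or}\qquad2c<3(n-f).\tag{2}$$
If (2) holds, the full-information protocol attains it in every run in which $c$ agents remain correct and all others eventually fall silent. In such a run, each failure becomes common hope.

*Proof.* Necessity is Theorem 8. Assume (2) and let $r$ be a run as described. A view in $\rho_r$ trusts no view of an agent outside $Q(\rho_r)$, because it records a synced round without a message from that agent. By Lemma 9, every world intersecting $\rho_r$ is therefore a subset of $\rho_r$. So the horizon consists of the subsets of $\rho_r$ with at least $n-f$ views.

If $2c<3(n-f)$, any three of these subsets together omit at most $3(c-n+f)<c$ views and hence share a view. The horizon is then a complete graph without empty triangles. The only other case of (2) is $c=2$ and $n-f=1$, where the horizon is a path on three worlds. Apply Theorem 14 and Corollary 16 at a sufficiently large stage, by which all failures have occurred. ∎

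For instance, let $n=6$ and $f=2$. If all six agents are correct, no protocol makes any external event common hope. If one of them crashes, the remaining five attain (1). For $n=7$ and $f=3$, two agents have to fail.

*Remark 18.* Call a set of finite views a *simultaneous alarm* if every world of finite length is either contained in it or disjoint from it, and all failure-free worlds are disjoint from it. Containment propagates along $G_t$, so an alarm can sound only in worlds connected to no failure-free world. Conversely, the views of all such worlds form an alarm. For $n-f\le c<n$, condition (2) is thus necessary and sufficient for some protocol to have a simultaneous alarm that can sound with exactly $c$ correct agents.

Without a fault bound, as in [19], the characterization takes a simpler form. The **trust graph** has as vertices the infinite views that trust themselves. Two of them are adjacent if they have different owners and trust each other.

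**Corollary 19.** Let $f\ge n-2$. A run $r$ of the full-information protocol attains nontrivial common hope iff the component of the trust graph containing the views of $\rho_r$ is a finite tree.

*Proof.* The $\infty$-worlds are the cliques of the trust graph with at least $n-f$ vertices. In particular, every edge is a world. So the horizon consists of all such cliques in the component, and it is finite iff the component is. The edges of any cycle in the component form a hole. If the component is a finite tree, all worlds of the horizon are subtrees of it. Their intersection graph is chordal [9], and pairwise intersecting subtrees have a common vertex. Hence there are no holes, and Theorem 14 applies. ∎

When (2) holds, the outcome still depends on what the faulty agents do.

*Example 20.* Let $n\le3f$ and $k=\max(n-f,2)$. Split $\mathcal A$ into three nonempty parts of size at most $f$, and pick one agent from each. For each part, choose a set of $k$ agents outside it that includes the other two picked agents. These three quorums intersect pairwise and have no common member. Repeating them cyclically therefore gives a plan $Q_0,\dots,Q_L$. Script the copies with no messages and with pairwise different sequences of plain observations, and execute the full-information protocol.

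The executed views are pairwise distinct, and each trusts only the views of its neighbors. Copies that are pairwise neighbors share a room, since each occupies an interval of rooms. The horizon of room $0$ thus consists of the rooms, together with their one-element subsets if $n-f=1$. It is either a path or the intersection graph of the vertices and edges of a path. In both cases it has no holes, and its diameter is at least $L$.

We obtain runs with $k$ correct agents that attain nontrivial common hope with delay at least $L-1$, for arbitrary $L$. The same construction on an infinite plan gives a run with $k$ correct agents that never attains it.

## 6 Conclusions

We characterized the runs in which lock-step full-information agents attain nontrivial common hope, for every bound on the number of byzantine faults. Either the horizon contains an infinite corridor and common hope stays trivial, or it is finite and without holes and common hope tracks it with constant delay. For $n\le3f$, the second case requires that at least $n-2$, or more than $(3f-n)/2$, agents actually fail.

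Our criterion concerns whole runs and does not identify the first stage at which common hope becomes nontrivial. The two bounds on the delay differ by a factor of order $n(f+1)$. We have also not addressed whether short messages suffice.

## A Appendix

*Proof of Lemma 2.* (a) In the lock-step extension, a correct agent $i$ receives $go(i)$ exactly in the synced rounds and marks each of them with the clock action. Its other actions are determined by the protocol. So its local history and its view determine each other.

If $j$ is also correct, then $j$ has sent exactly the prescribed broadcasts, and each was delivered in the same round. The causal filter and the correctness of $i$ exclude any other message from $j$ in the history of $i$. Hence the view of $i$ trusts that of $j$. The correct agents form a quorum, so their views form a world.

Conversely, let an $\infty$-world $w$ be given. The environment chooses the initial states recorded in $w$. In a first, non-synced round, it issues only $\mathit{fail}(j)$ for all $j\notin Q(w)$, which no agent perceives. It then replays the observations of $w$ stage by stage. In synced rounds, it issues $go$ to the members of $Q(w)$ and $\mathit{sleep}$ to the others. Each recorded message from an agent outside $Q(w)$ is produced by a byzantine send, and all messages are delivered at once.

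By induction on the stage, the trust condition ensures that the correct agents obtain exactly the views in $w$. A world of finite length is realized by first extending it to an $\infty$-world.

(b) By the definition of hope, $E^H\varphi$ holds at a point iff $\varphi$ holds at every point such that some agent is correct at both and has the same history at both. By (a), these are the points whose world intersects that of the given point. This relation is symmetric, and it is reflexive because worlds are nonempty. Every world is realized by a point, so iterating $E^H$ gives the claim. ∎

**Lemma A.1.** Let $\Gamma$ be a finite horizon without holes and of diameter $\Delta$. Every path $M_1,\dots,M_h$ in a clique tree $T$ of $\Gamma$ satisfies $h\le n(\Delta+1)$.

*Proof.* Put $M_0=M_{h+1}=\varnothing$. Since the cliques are maximal, we can choose worlds $\alpha_a\in M_a\setminus M_{a-1}$ and $\beta_a\in M_a\setminus M_{a+1}$ for $1\le a\le h$.

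Let $a<b$. The subtree $T_{\beta_a}$ lies on the $M_a$-side of the edge $M_aM_{a+1}$, and $T_{\alpha_b}$ lies on the $M_b$-side of the edge $M_{b-1}M_b$. So no maximal clique contains both worlds, and $\beta_a\cap\alpha_b=\varnothing$.

Fix $\sigma\in\Gamma$. Whenever $\sigma\in M_a$, the worlds $\sigma,\alpha_a,\beta_a$ intersect pairwise and hence share a view $v_a$. For two such indices $a<b$, we have $v_a\in\beta_a$ and $v_b\in\alpha_b$, so $v_a\ne v_b$. As $\sigma$ has at most $n$ views, it belongs to at most $n$ of the cliques $M_1,\dots,M_h$.

Finally, join a member of $M_1$ to a member of $M_h$ by a path of at most $\Delta+1$ worlds in $\Gamma$. The union of their subtrees is connected and contains $M_1$ and $M_h$, so it contains every $M_a$. Hence $h\le n(\Delta+1)$. ∎
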